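# Policy Optimization in Linear Quadratic Deep Structured Games: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Roudneshin, Arabneydi and Aghdam that policy gradient descent and natural policy gradient descent converge globally in nonzero-sum linear quadratic (LQ) deep structured games. The theorem cannot be proved at full strength, because it is false. For every $n\ge2$, a scalar $n$-player game meets all its hypotheses, yet both algorithms diverge for every step size. We then give a short, self-contained proof of a corrected theorem, with explicit polynomial step sizes and iteration counts. For exchangeable players, the claimed cost bound holds once the learner's unilateral gradient is replaced by the gradient with respect to the common policy. The original algorithms do reach the Nash equilibrium when the cost terms coupling a player's deviation to the mean vanish or are sufficiently small. The proof rests on one quadratic identity and one two-sided Lyapunov inequality.

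## I. Introduction

Policy gradient is a basic tool of reinforcement learning, and LQ models are the usual testing ground for its theory. For a single agent, it converges globally although the cost is not convex [2]–[4]. The same is true of mean-field and deep structured teams, which split into independent regulators [5], [6]. In general-sum games, however, gradient play may avoid a Nash equilibrium, cycle, or lose stability [7], [8], and positive results need further conditions, such as sufficient noise over a finite horizon [9]. According to [1], the deep structured games of [10] escape these difficulties. We show that they do not, and we are not aware of an earlier refutation.

We also simplify the argument for what remains true. The most economical proof that we know for the regulator is the one surveyed in [4]. It shows that: (a) the cost is analytic; (b) the cost is coercive; (c) the Hessian is therefore bounded on sublevel sets; and (d) by a continuation argument, a gradient step preserves stability. An explicit step size needs further estimates, such as the operator perturbation bounds behind [2, Lemma 16]. In the proof of our Theorem 2: (a') no derivative is computed beforehand; (b') no compactness is used; (c') one matrix inequality gives an explicit quadratic bound; and (d') the same inequality certifies stability.

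Several ingredients are borrowed. The cost-difference identity, the completion of the square and the natural gradient estimate come from [2]. Reusing a Lyapunov solution to certify a new gain is a classical device, used for policy iteration in [11]; see also [3]. The splitting in Corollary 1(a) follows [5], [6], and the gradient estimator is that of [12].

Section II describes the game, and Section III contains the results. Section IV works out the counterexamples, and Section V concludes.

## II. Problem Formulation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, $\rho$ for the spectral radius and $\sigma_{\min}$ for the least singular value.

There are $n\ge2$ players. Player $i$ has state $x^i_t\in\mathbb R^{d_x}$ and action $u^i_t\in\mathbb R^{d_u}$, whose averages over the players are $\bar x_t$ and $\bar u_t$. It observes $x^i_t$ and $\bar x_t$. Its dynamics and per-step cost are

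$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+\bar B\bar u_t+w^i_t,$$

$$c^i_t=x_t^{i\top}Qx^i_t+2x_t^{i\top}S^x\bar x_t+\bar x_t^\top\bar Q\bar x_t+u_t^{i\top}Ru^i_t+2u_t^{i\top}S^u\bar u_t+\bar u_t^\top\bar R\bar u_t,$$

with symmetric weights. The noise has zero mean, is i.i.d. in time and is independent of the initial states. All second moments are finite. Player $i$ minimizes $(1-\gamma)\mathbb E\sum_{t\ge1}\gamma^{t-1}c^i_t$, where $\gamma\in(0,1)$.

In the scheme of [1], one player, the *learner*, takes a gradient step on its own cost, and the others copy its new policy.

**Problem 1.** Decide whether this scheme converges under the hypotheses of [1]. If it does not, find valid versions of the guarantee and prove them by elementary means.

### A. Main challenges and contributions

The learner differentiates its cost with the other players frozen, but then all players move. Its step therefore need not lower its cost, and Theorem 1 shows that the cost can grow without bound. Theorem 2 treats every update in which the direction of differentiation matches the direction of motion. All our positive results follow from it, and no lemma of [1] is used.

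## III. Main Results

Fix the learner $i$. The gauge transformation of [10] sets $\mathbf x_t=(x^i_t-\bar x_t,\ \bar x_t)$, and defines $\mathbf u_t$ and $\mathbf w_t$ likewise. Then $\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\mathbf w_t$ and $c^i_t=\mathbf x_t^\top\mathbf Q\mathbf x_t+\mathbf u_t^\top\mathbf R\mathbf u_t$, where $\mathbf A=\operatorname{diag}(A,A+\bar A)$, $\mathbf B=\operatorname{diag}(B,B+\bar B)$ and

$$\mathbf Q=\begin{bmatrix}Q&Q+S^x\\Q+S^x&Q+2S^x+\bar Q\end{bmatrix},\qquad \mathbf R=\begin{bmatrix}R&R+S^u\\R+S^u&R+2S^u+\bar R\end{bmatrix}.$$

For any $2d_u\times2d_x$ gain $\boldsymbol\theta$, let $J(\boldsymbol\theta)$ be the learner's cost under $\mathbf u_t=-\boldsymbol\theta\mathbf x_t$. A policy common to all players corresponds to $\boldsymbol\theta=\operatorname{diag}(\theta,\bar\theta)$. If the learner alone adds $-Z\mathbf x_t$ to its action, the gain becomes $\boldsymbol\theta+\mathbf P_n^\top Z$, where $\mathbf P_n=[(1-\frac1n)I,\ \frac1nI]$.

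Put $\mathbf L=\sqrt\gamma(\mathbf A-\mathbf B\boldsymbol\theta)$ and $\mathbf W=(1-\gamma)\mathbb E[\mathbf x_1\mathbf x_1^\top]+\gamma\mathbb E[\mathbf w_1\mathbf w_1^\top]$. Call $\boldsymbol\theta$ *stable* if $\rho(\mathbf A-\mathbf B\boldsymbol\theta)<1$, and *admissible* if $\rho(\mathbf L)<1$. For an admissible gain, define $\mathbf M$ and $\boldsymbol\Sigma$ by

$$\mathbf M=\mathbf Q+\boldsymbol\theta^\top\mathbf R\boldsymbol\theta+\mathbf L^\top\mathbf M\mathbf L,\qquad \boldsymbol\Sigma=\mathbf W+\mathbf L\boldsymbol\Sigma\mathbf L^\top.\tag{1}$$

Summing the second-moment recursion gives $\boldsymbol\Sigma=(1-\gamma)\sum_t\gamma^{t-1}\mathbb E[\mathbf x_t\mathbf x_t^\top]$, so

$$J(\boldsymbol\theta)=\operatorname{Tr}\big((\mathbf Q+\boldsymbol\theta^\top\mathbf R\boldsymbol\theta)\boldsymbol\Sigma\big)=\operatorname{Tr}(\mathbf M\mathbf W).\tag{2}$$

Let $\mathbf H=\mathbf R+\gamma\mathbf B^\top\mathbf M\mathbf B$ and $\mathbf E=\mathbf H\boldsymbol\theta-\gamma\mathbf B^\top\mathbf M\mathbf A$. A subscript indicates the gain when needed. With $[F_n,\bar F_n]=\mathbf P_n\mathbf H$ and $[K_n,\bar K_n]=\gamma\mathbf P_n\mathbf B^\top\mathbf M\mathbf A$, the Riccati equation for a common policy is

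$$\mathbf P_n\mathbf E=[F_n\theta-K_n,\ \ \bar F_n\bar\theta-\bar K_n]=0.\tag{3}$$

(The blockwise display [1, Eq. (5)] interchanges $\mathbf M^{1,2}$ and $\mathbf M^{2,1}$. These coincide in our examples.) The finite-horizon recursion starts from $\mathbf M=0$. It repeatedly solves (3) for the gain and replaces $\mathbf M$ by the right side of its equation in (1).

The next two assumptions restate Assumptions 1 and 4–6 of [1] for finite $n$.

**Assumption 1.** Equation (3) has exactly one stable solution $\boldsymbol\theta^*$, and the finite-horizon recursion converges to it. There, $F_n$ and $\bar F_n$ are invertible and $(1-\frac1n)F_n+\frac1n\bar F_n\succ0$.

**Assumption 2.** The initial gain $\boldsymbol\theta_1$ is stable, and $\mathbf Q$, $\mathbf R$ and $\mathbb E[\mathbf x_1\mathbf x_1^\top]$ are positive definite.

The gain $\boldsymbol\theta^*$ is the subgame perfect Nash policy of [10]. Under Assumption 2, a gain has finite cost exactly when it is admissible. Some results need one more condition.

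**Assumption 3.** $\mathbf W$ is block diagonal.

Since the deviations from the mean sum to zero, this holds when the initial states and noises are exchangeable across players. It holds for arbitrary distributions if $J$ is averaged over a uniformly chosen learner. It makes $\boldsymbol\Sigma$ block diagonal for common policies, so that the natural gradient step below returns a common policy.

### A. Model-based policy optimization

Write $[g,\bar g]=2\mathbf P_n\mathbf E\boldsymbol\Sigma$ for the learner's *unilateral gradient*. The algorithms of [1] are

$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\operatorname{diag}(g_k,\bar g_k)\,\boldsymbol\Sigma_{\boldsymbol\theta_k}^{\,p-1},\tag{4}$$

where $p=1$ gives gradient descent and $p=0$ gives natural gradient descent. Theorem 2 of [1] asserts that, under Assumptions 1 and 2, a suitable fixed $\eta$ gives $J(\boldsymbol\theta_K)-J(\boldsymbol\theta^*)\le\varepsilon$ for all $K$ beyond a threshold of order $\log(1/\varepsilon)$.

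**Theorem 1 (Failure of global convergence).** *For every $n\ge2$ and $\gamma\in(0,1)$, some scalar game satisfies Assumptions 1–3 and has the following property. For both values of $p$, every $\eta>0$ and every initial common policy with $\bar\theta_1\neq\bar\theta^*$, iteration (4) gives $J(\boldsymbol\theta_k)\to\infty$.*

*Proof.* See Example 1 in Section IV. ∎

For the positive results, let Assumption 2 hold and set

$$\nu=\sigma_{\min}(\mathbf W),\quad b=\sqrt\gamma\|\mathbf B\|,\quad s=\frac{J(\boldsymbol\theta_1)}{\sigma_{\min}(\mathbf Q)},\quad h=\|\mathbf R\|+\frac{b^2J(\boldsymbol\theta_1)}{\nu},\quad \ell=\frac{14s^2h}{\nu}.$$

On the set $\mathcal S=\{\boldsymbol\theta:J(\boldsymbol\theta)\le J(\boldsymbol\theta_1)\}$, equations (1) and (2) give

$$\nu I\preceq\boldsymbol\Sigma\preceq sI,\qquad b^2\operatorname{Tr}\mathbf M\le h,\qquad \mathbf R\preceq\mathbf H\preceq hI.\tag{5}$$

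We use two textbook facts. If $X\succ0$ and $X-LXL^\top\succ0$, then $\rho(L)<1$. If $\rho(L)<1$, the unique solution $X=\sum_{t\ge0}L^tY(L^\top)^t$ of $X-LXL^\top=Y$ is linear and order-preserving in $Y$.

Below, a prime refers to the gain $\boldsymbol\theta'=\boldsymbol\theta+\Delta$.

**Lemma 1 (Cost difference).** *Let $\boldsymbol\theta$ be admissible, and put $N(\Delta)=\Delta^\top\mathbf E+\mathbf E^\top\Delta+\Delta^\top\mathbf H\Delta$. Then*

$$\mathbf Q+\boldsymbol\theta'^\top\mathbf R\boldsymbol\theta'+\mathbf L'^\top\mathbf M\mathbf L'=\mathbf M+N(\Delta).\tag{6}$$

*If $\boldsymbol\theta'$ is also admissible, then*

$$J(\boldsymbol\theta')-J(\boldsymbol\theta)=\operatorname{Tr}\big(N(\Delta)\boldsymbol\Sigma'\big).\tag{7}$$

*If $\boldsymbol\theta\in\mathcal S$, then $b\|\mathbf E\|_F\le h$.*

*Proof.* See Appendix I. ∎

**Lemma 2 (Quadratic bound).** *If $\boldsymbol\theta\in\mathcal S$ and $b\|\Delta\|\le\nu/(6s)$, then $\boldsymbol\theta'$ is admissible and*

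$$\big|J(\boldsymbol\theta')-J(\boldsymbol\theta)-\langle2\mathbf E\boldsymbol\Sigma,\Delta\rangle\big|\le\ell\|\Delta\|_F^2.$$

*Proof.* See Appendix II. ∎

**Theorem 2 (Global convergence).** *Let Assumption 2 hold. Let $C$ be a matrix with $\|C\|\le1$ and $C\mathbf RC^\top\succeq\sigma I$, where $\sigma>0$. Define*

$$\Phi(\boldsymbol\theta)=\boldsymbol\theta-2\eta\,C^\top C\,\mathbf E\boldsymbol\Sigma^p,\qquad 0<\eta\le\begin{cases}1/(2\ell),&p=1,\\ 1/(2h),&p=0.\end{cases}\tag{8}$$

*For every $\boldsymbol\theta\in\mathcal S$, we have $J(\Phi(\boldsymbol\theta))\le J(\boldsymbol\theta)$. Moreover, for every admissible $\boldsymbol\theta^\circ$ of the form $\boldsymbol\theta+C^\top Z$,*

$$J(\Phi(\boldsymbol\theta))-J(\boldsymbol\theta^\circ)\le(1-c)\big(J(\boldsymbol\theta)-J(\boldsymbol\theta^\circ)\big),\qquad c=\frac{2\eta\sigma\nu^{1+p}}{\|\boldsymbol\Sigma_{\boldsymbol\theta^\circ}\|}\in(0,1].\tag{9}$$

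*Proof.* Put $G=C\mathbf E$. Completing the square gives

$$N(C^\top Z)=Z^\top G+G^\top Z+Z^\top C\mathbf HC^\top Z\succeq-G^\top G/\sigma.$$

By (7), $J(\boldsymbol\theta)-J(\boldsymbol\theta^\circ)\le\|\boldsymbol\Sigma_{\boldsymbol\theta^\circ}\|\,\|G\|_F^2/\sigma$. Also $c\le1$, because $\sigma\le h$ and $\nu\le\min(s,\|\boldsymbol\Sigma_{\boldsymbol\theta^\circ}\|)$. It therefore suffices to show that the step $\Delta=-2\eta C^\top G\boldsymbol\Sigma^p$ lowers $J$ by at least $2\eta\nu^{1+p}\|G\|_F^2$.

For $p=0$, we have $N(\Delta)\preceq(-4\eta+4\eta^2h)G^\top G\preceq-2\eta G^\top G$. Then (6) gives $\mathbf M-\mathbf L'^\top\mathbf M\mathbf L'\succeq\mathbf Q$, so $\boldsymbol\theta'$ is admissible. The decrease follows from (7) and $\boldsymbol\Sigma'\succeq\nu I$.

For $p=1$, Lemma 1 gives $b\|\Delta\|\le2\eta sh\le\nu/(14s)$. Hence Lemma 2 applies, and

$$J(\boldsymbol\theta')-J(\boldsymbol\theta)\le(-4\eta+4\eta^2\ell)\|G\boldsymbol\Sigma\|_F^2\le-2\eta\nu^2\|G\|_F^2.\qquad∎$$

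The comparison gain $\boldsymbol\theta^\circ$ need not minimize $J$, so we may take it to be the Nash policy. Call the gradient of $(\theta,\bar\theta)\mapsto J(\operatorname{diag}(\theta,\bar\theta))$ the *joint gradient*.

**Corollary 1 (Corrected guarantee).** *Let Assumptions 1 and 2 hold, take $\eta$ as in (8), and consider any of the following settings.*

*(a) Assumption 3 holds, and (4) is run with the joint gradient in place of $[g,\bar g]$. Put $\sigma=\sigma_{\min}(\mathbf R)$.*

*(b) Assumption 3 holds, $Q+S^x=0$, $R+S^u=0$, and (4) is run unchanged. Put $\sigma=\sigma_{\min}(\mathbf R)/n$.*

*(c) The other players keep the Nash policy, so that $\boldsymbol\theta_k=\boldsymbol\theta^*+\mathbf P_n^\top Z_k$, and the learner sets $Z_{k+1}=Z_k-\eta[g_k,\bar g_k]\boldsymbol\Sigma_{\boldsymbol\theta_k}^{p-1}$. Put $\sigma=\sigma_{\min}(\mathbf R)/2$.*

*Then the cost never increases. For $0<\varepsilon<J(\boldsymbol\theta_1)-J(\boldsymbol\theta^*)$, we have $J(\boldsymbol\theta_K)-J(\boldsymbol\theta^*)\le\varepsilon$ whenever*

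$$K\ge1+\frac{\|\boldsymbol\Sigma_{\boldsymbol\theta^*}\|}{2\eta\sigma\nu^{1+p}}\log\frac{J(\boldsymbol\theta_1)-J(\boldsymbol\theta^*)}{\varepsilon}.\tag{10}$$

*In (b) and (c), moreover, $\boldsymbol\theta_k\to\boldsymbol\theta^*$ geometrically.*

*Proof.* We identify each update with (8). Iterating (9) with $\boldsymbol\theta^\circ=\boldsymbol\theta^*$ then gives (10).

In (a), $\boldsymbol\Sigma$ is block diagonal. By (2), deleting the off-diagonal blocks of $\mathbf Q$ and $\mathbf R$ leaves the cost of every common policy unchanged. The deletion neither raises their norms nor lowers their least eigenvalues, so $\eta$ and $\sigma$ remain valid. Afterwards $2\mathbf E\boldsymbol\Sigma$ is block diagonal, and it equals the joint gradient by Lemma 2. Take $C=I$.

In (b), $\mathbf E$ and $\boldsymbol\Sigma$ are already block diagonal. Take $C=\operatorname{diag}\big((1-\frac1n)I,\frac1nI\big)^{1/2}$.

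In (c), take $C=\mathbf P_n$, which satisfies $\frac12I\preceq\mathbf P_n\mathbf P_n^\top\preceq I$.

In (b) and (c), equation (3) gives $C\mathbf E_{\boldsymbol\theta^*}=0$. Hence (7) yields $J(\boldsymbol\theta^*+C^\top Z)-J(\boldsymbol\theta^*)\ge\nu\sigma\|Z\|_F^2$, and the gains converge. ∎

**Corollary 2 (Small cross terms).** *Fix a game, an initial policy $\boldsymbol\theta_1\ne\boldsymbol\theta^*$ and a step size as in Corollary 1(b). There is $\kappa>0$ with the following property. If the off-diagonal blocks of $\mathbf Q$ and $\mathbf R$ are changed to have norm at most $\kappa$, and the new game satisfies Assumption 1, then (4) converges geometrically to the Nash policy of the new game.*

*Proof.* On admissible common policies, the update map $\Psi$ of (4) is smooth jointly in the gain and the weights. In the unperturbed game, $\Psi$ fixes $\boldsymbol\theta^*$, which is interior to $\mathcal S$. By (7),

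$$J(\boldsymbol\theta^*+\Delta)-J(\boldsymbol\theta^*)=|\Delta|^2+o(|\Delta|^2),\qquad |\Delta|^2:=\operatorname{Tr}(\Delta^\top\mathbf H_{\boldsymbol\theta^*}\Delta\boldsymbol\Sigma_{\boldsymbol\theta^*}).$$

So (9) gives $|D\Psi(\boldsymbol\theta^*)|\le\sqrt{1-c}<1$ in the induced norm.

Choose a closed ball $\mathcal B$ of stable common policies, centered at $\boldsymbol\theta^*$, on which $|D\Psi|<1$ and $F_n,\bar F_n$ are invertible. Then $\Psi$ maps $\mathcal B$ into its interior, and some iterate lies in that interior. By compactness of $\mathcal B$, all these properties survive a small change of the weights. The contraction principle then gives geometric convergence to a fixed point in $\mathcal B$. This point is a stable solution of (3), so it is the Nash policy by Assumption 1. ∎

**Remark 1.** The explicit natural gradient step of [1] is too large even in setting (b). For $n=3$, $\mathbf A=\mathbf B=0$ and $\mathbf Q=\mathbf R=I$, it equals $1/\|\mathbf P_n^\top\mathbf P_n\|=9/5$, and each iteration multiplies $\theta$ by $-7/5$.

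**Remark 2.** For $n=\infty$, Appendix II of [1] passes to the regulators $(A,B,Q,R)$ and $(A,B,Q+S^x,R+S^u)$, with positive definite weights. The proof of Theorem 2 uses no block structure, so with $C=I$ it covers descent on each of them.

### B. Model-free policy optimization

The estimator in [1, Lemmas 6 and 7] samples $J$ at perturbed common policies. It therefore approximates the joint gradient, and belongs to setting (a).

Let $d=2d_xd_u$. At a common policy $\boldsymbol\theta$, draw $U_1,\dots,U_m$ independently and uniformly from the block diagonal matrices of Frobenius norm $r$. For each $j$, run a fresh rollout of length $T$ with gain $\boldsymbol\theta+U_j$, and record

$$\hat J_j=(1-\gamma)\sum_{t\le T}\gamma^{t-1}c^i_t,\qquad \hat{\boldsymbol\Sigma}_j=(1-\gamma)\sum_{t\le T}\gamma^{t-1}\mathbf x_t\mathbf x_t^\top.$$

In (4), use $\frac{d}{r^2m}\sum_j\hat J_jU_j$ as the gradient, and the block diagonal part of $\frac1m\sum_j\hat{\boldsymbol\Sigma}_j$ as $\boldsymbol\Sigma$.

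**Theorem 3 (Model-free cost bound).** *Let Assumptions 1–3 hold. Fix $\eta$, $\varepsilon$ and $K$ as in Corollary 1(a), and let $\beta\in(0,1)$. Take $r$ small enough, then $T$ large enough, then $m$ large enough. With probability at least $1-\beta$, the model-free iterates satisfy $J(\boldsymbol\theta_K)-J(\boldsymbol\theta^*)\le2\varepsilon$.*

*Proof.* The set $\mathcal S$ is bounded by (2) and closed by Lemma 2. So it has a compact neighborhood of admissible gains, on which $J$ and $\boldsymbol\Sigma$ are uniformly continuous. Choose $\zeta>0$ such that moving a point of $\mathcal S$ by at most $\zeta$ raises $J$ by at most $c\varepsilon$.

Suppose each update is within $\zeta$ of the exact one. By (9), $e_k=J(\boldsymbol\theta_k)-J(\boldsymbol\theta^*)-\varepsilon$ satisfies $e_{k+1}\le(1-c)e_k$ as long as $\boldsymbol\theta_k\in\mathcal S$. Since $e_1>0$, the iterates stay in $\mathcal S$, and $e_K\le\varepsilon$.

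It remains to obtain this accuracy with probability $1-\beta/K$ at each step. Since $\boldsymbol\Sigma\succeq\nu I$, it suffices that both estimators converge in probability, uniformly over the common policies in $\mathcal S$. There are three sources of error.

- *Smoothing.* We have $\mathbb EU=0$, and $\mathbb E[\langle X,U\rangle U]=r^2X/d$ for block diagonal $X$. By Lemma 2, $\frac d{r^2}\mathbb E[J(\boldsymbol\theta+U)U]$ is within $d\ell r$ of the joint gradient. Also, $\boldsymbol\Sigma_{\boldsymbol\theta+U}\to\boldsymbol\Sigma_{\boldsymbol\theta}$ uniformly as $r\to0$.
- *Truncation.* By Dini's theorem, the series for $J$ and $\operatorname{Tr}\boldsymbol\Sigma$ converge uniformly on the compact neighborhood.
- *Sampling.* For fixed $r$ and $T$, every sample is bounded by a constant times the integrable variable $\|\mathbf x_1\|^2+\sum_{t<T}\|\mathbf w_t\|^2$. Truncating this variable and applying Chebyshev's inequality gives the weak law of large numbers uniformly in $\boldsymbol\theta$.

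A union bound over the steps completes the proof. ∎

## IV. Examples

In all three examples, $d_x=d_u=1$ and the initial states and noises are independent standard normal variables. Thus $\mathbf W=\mathbb E[\mathbf x_1\mathbf x_1^\top]=\operatorname{diag}(1-\frac1n,\frac1n)$. Any diagonal $\mathbf A,\mathbf B$ and symmetric $\mathbf Q,\mathbf R$ arise from a game. The last condition of Assumption 1 is automatic here, since its left side equals $\mathbf P_n\mathbf H\mathbf P_n^\top$.

**Example 1 (Proof of Theorem 1).** Take

$$\mathbf A=\mathbf B=0,\qquad\mathbf Q=I,\qquad\mathbf R=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}\succ0.$$

Equivalently, $(Q,S^x,\bar Q)=(1,-1,2)$ and $(R,S^u,\bar R)=(5,-7,10)$. Every gain is stable, and $\boldsymbol\Sigma=\mathbf W$. For every $\mathbf M$,

$$F_n=5-\tfrac7n>0,\qquad\bar F_n=-2+\tfrac3n<0,\qquad K_n=\bar K_n=0.$$

So $\boldsymbol\theta^*=0$ is the unique solution for every horizon, and Assumptions 1–3 hold. Even the contraction condition [1, Assumption 2] holds, because the map in it is constant. However, (4) gives

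$$\bar\theta_{k+1}=\Big(1+\frac{2\eta}{n^p}\Big(2-\frac3n\Big)\Big)\bar\theta_k.$$

The factor exceeds one for every $\eta>0$. Hence $J(\boldsymbol\theta_k)-J(\boldsymbol\theta^*)\ge\bar\theta_k^2/n\to\infty$ whenever $\bar\theta_1\ne0$. ∎

**Example 2 (Positive $F_n$ and $\bar F_n$ do not suffice).** Take $n=2$, $\gamma=\frac12$ and

$$\mathbf A=\operatorname{diag}(20,\tfrac12),\quad\mathbf B=\operatorname{diag}(1,0),\quad\mathbf Q=I,\quad\mathbf R=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$

With $y=\mathbf M^{1,1}/4$, we have $F_n=1+y$, $\bar F_n=\frac32$, $K_n=20y$ and $\bar K_n=\mathbf M^{1,2}/8$. Every admissible common policy has $18<\theta<22$, and (1) gives $\mathbf M^{1,2}=4\theta\bar\theta/(\theta-16)$. Therefore

$$\bar F_n\bar\theta-\bar K_n=-a(\theta)\bar\theta,\qquad a(\theta)=\frac12\Big(\frac{\theta}{\theta-16}-3\Big)>\frac13.$$

Thus (3) forces $\bar\theta=0$ and $\theta=20y/(1+y)$, and (1) becomes

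$$y=f(y):=\frac{401}4-\frac{100}{(1+y)^2}.$$

On $[0,\infty)$, the function $f$ is positive, increasing, concave and bounded. It has a unique fixed point, to which its iterates from $0$ converge. This point exceeds $19$ because $f(19)=100$. Hence $0<20-\theta<1$, and the solution is stable. The finite-horizon recursion keeps $\mathbf M^{1,2}=\bar\theta=0$, and acts by $y\mapsto f(y)$ and $\mathbf M^{2,2}\mapsto1+\mathbf M^{2,2}/8$. So Assumption 1 holds.

Since $\boldsymbol\Sigma^{2,2}=\frac47$, both algorithms give $|\bar\theta_{k+1}|\ge(1+\eta/3)|\bar\theta_k|$, while $J(\boldsymbol\theta)\ge\bar\theta^2$. If $\bar\theta_1\neq0$, the cost either becomes infinite at some step or tends to infinity.

**Example 3 (The cost bound does not imply convergence to Nash).** Take $n=2$, $\gamma=\frac12$ and

$$\mathbf A=\operatorname{diag}(0,\tfrac12),\quad\mathbf B=\operatorname{diag}(1,0),\quad\mathbf Q=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad\mathbf R=I.$$

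Here $K_n=0$ and $F_n>0$, so (3) forces $\theta=0$. On the line $\theta=0$,

$$\mathbf M^{1,2}=1,\qquad\mathbf P_n\mathbf E=\big[0,\ \tfrac12(\bar\theta-\tfrac14)\big],\qquad J=\tfrac12+\tfrac47(2+\bar\theta^2).$$

Thus $\boldsymbol\theta^*=\operatorname{diag}(0,\frac14)$. The finite-horizon recursion produces this gain from its second step on, and Assumption 1 holds. But $J$ is even in $\theta$ and in $\bar\theta$, so the joint gradient vanishes at $0\ne\boldsymbol\theta^*$. Corollary 1(a) therefore cannot be strengthened to convergence to the Nash policy.

This example also refutes the gradient domination inequality [1, Lemma 2]. That inequality would bound $\bar\theta^2-\frac1{16}$ by a constant times $(\bar\theta-\frac14)^2$, which fails as $\bar\theta\downarrow\frac14$.

## V. Conclusions

The global convergence theorem of [1] is false as stated, and requiring $F_n$ and $\bar F_n$ to be positive does not repair it. One short argument recovers its cost bound for the joint gradient. The same argument gives convergence to the Nash policy when the cross terms vanish, or when the other players already play that policy. The threshold in Corollary 2 and the sample sizes in Theorem 3 are not explicit. We have not characterized all games in which the original algorithms converge.

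## Appendix I: Proof of Lemma 1

Substitute $\boldsymbol\theta'=\boldsymbol\theta+\Delta$ and $\mathbf L'=\mathbf L-\sqrt\gamma\,\mathbf B\Delta$ into the left side of (6). The terms free of $\Delta$ sum to $\mathbf M$ by (1), and the others sum to $N(\Delta)$.

Multiply (6) by $\boldsymbol\Sigma'$ and take traces. Since $\mathbf L'\boldsymbol\Sigma'\mathbf L'^\top=\boldsymbol\Sigma'-\mathbf W$, equation (2) gives (7).

The left side of (6) is positive semidefinite for every $\Delta$. Choosing $\Delta=-\mathbf H^{-1}\mathbf E$ gives $\mathbf E^\top\mathbf H^{-1}\mathbf E\preceq\mathbf M$. On $\mathcal S$, the bounds (5) then give $b^2\|\mathbf E\|_F^2\le hb^2\operatorname{Tr}\mathbf M\le h^2$. ∎

## Appendix II: Proof of Lemma 2

Put $\delta=3sb\|\Delta\|/\nu\le\frac12$. Since $\mathbf L\boldsymbol\Sigma\mathbf L^\top\preceq\boldsymbol\Sigma\preceq sI$, we have $\|\mathbf L\boldsymbol\Sigma^{1/2}\|\le\sqrt s$. Also $\|\mathbf L'-\mathbf L\|\le b\|\Delta\|\le1$. Therefore

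$$\|\mathbf L'\boldsymbol\Sigma\mathbf L'^\top-\mathbf L\boldsymbol\Sigma\mathbf L^\top\|\le2sb\|\Delta\|+sb^2\|\Delta\|^2\le\delta\nu.$$

Together with (1) and $\mathbf W\succeq\nu I$, this gives

$$(1-\delta)\mathbf W\preceq\boldsymbol\Sigma-\mathbf L'\boldsymbol\Sigma\mathbf L'^\top\preceq(1+\delta)\mathbf W.$$

The left inequality shows that $\boldsymbol\theta'$ is admissible. Order preservation then gives $(1-\delta)\boldsymbol\Sigma'\preceq\boldsymbol\Sigma\preceq(1+\delta)\boldsymbol\Sigma'$. Hence $\|\boldsymbol\Sigma'\|\le2s$ and $\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|\le2s\delta$.

By (7), the quantity to be bounded is $2\langle\mathbf E(\boldsymbol\Sigma'-\boldsymbol\Sigma),\Delta\rangle+\operatorname{Tr}(\Delta^\top\mathbf H\Delta\boldsymbol\Sigma')$. Using $b\|\mathbf E\|_F\le h$ and $\nu\le s$, its absolute value is at most

$$4s\delta\|\mathbf E\|_F\|\Delta\|_F+2sh\|\Delta\|_F^2\le\Big(\frac{12s^2h}{\nu}+2sh\Big)\|\Delta\|_F^2\le\ell\|\Delta\|_F^2.\qquad∎$$
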